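# Combined Objectives in Spanning Tree Problems: When Is Enumeration Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dell'Amico and Maffioli classified 56 spanning tree problems whose objective combines a linear and a non-linear function, and found 32 of them NP-complete. We ask which of these can be solved in $n^{o(n)}$ time on simple $n$-vertex graphs with weights in binary, up to a factor polynomial in the input size. Under the Exponential Time Hypothesis (ETH), all but four can. The main step is an unconditional counting theorem. If at most $k$ edges have negative length, the trade-off between the cost and the radius of a spanning tree has at most $(k+\log n)^{O(n)}$ efficient points. For non-negative lengths this gives $2^{O(n\log\log n)}$ algorithms for minimum-cost trees of bounded radius or diameter. For $\log n\le k\le n$ the count is tight up to the constant in the exponent.

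## 1 Foreword

A simple graph on $n$ vertices has at most $n^{n-2}$ spanning trees, so enumeration solves every problem of Dell'Amico and Maffioli [3] in $n^{O(n)}$ steps. Their classification says when polynomial time suffices. Here we determine, assuming ETH, when enumeration is essentially the best method.

For most of their objectives, dynamic programming over vertex subsets [4, 8] does much better than enumeration. The difficulty arises when a linear cost is minimized together with the radius or the diameter of the tree. A partial solution must then be judged by two numbers, and the work depends on how many such pairs are non-dominated. This can be very large: with two linear objectives, all $n^{n-2}$ trees may give different non-dominated pairs [6].

Trees of small cost and small radius or diameter have been studied mostly from the viewpoint of approximation [11]. Guo, Liao and Shen [5] give an exact algorithm that is single-exponential in the number of terminals, but polynomial in the *value* of the length bound. Dynamic programs that store non-dominated pairs [10, 12] have running times governed by the number of pairs stored. For lengths in binary we know of no earlier $n^{o(n)}$ bound, either on the time or on the number of pairs.

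We prove such bounds for non-negative lengths and quantify how they deteriorate as negative lengths are admitted. Our lower bound borrows two ideas. From Socała [13] we take the compression of a hard instance into the weights of perfect matchings. From Cygan et al. [2] we take the enumeration of multiplicities, which turns an arbitrary map into a bijection.

Section 2 fixes the notation and states the classification. Section 3 treats leaves, flows and valences by standard methods. Section 4 proves the counting theorem, Section 5 derives the algorithms for path objectives, and Section 6 gives the lower bounds.

## 2 Notation, problems and results

Graphs are undirected and **simple**, with $n\ge4$ vertices. Logarithms are binary, and $O^*$ hides factors polynomial in the input size. The problem $\langle z,\Delta,W\rangle$ of [3], where $\Delta\in\{\le,\ge\}$ and $W\in\{\mathbb N,\mathbb Z\}$, is the following.

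*Input:* a connected graph $G=(V,E)$, a root $\rho$, costs $c:E\to W$, lengths $\ell:E\to W$, and rationals $0<\lambda<1$ and $t$.

*Output:* YES if some spanning tree $T$ satisfies $\lambda c(T)+(1-\lambda)z(T)\ \Delta\ t$; NO otherwise.

The function $z$ is computed from the lengths, as in Table 1. The *flow* of a tree edge is the number of tree paths through it. Its *rooted flow* counts only the paths starting at $\rho$.

**Table 1: The objectives that give NP-complete problems**

| Quantity | Minimum | Maximum | Sum |
|---|---|---|---|
| length of an edge incident to a leaf | ml | Ml | |
| length of an edge times its flow | mf | | |
| length of an edge times its rooted flow | mrf | | Σrf |
| length of a tree path | mp | Mp | |
| length of a tree path from $\rho$ | mrp | Mrp | |
| valence: total length of the tree edges at a vertex | mv | Mv | |

Paths have at least one edge, except that Mrp also admits the trivial path at $\rho$.

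For a tree or path $T$, let $T[x,y]$ be its path from $x$ to $y$. The *depth* of $v$ is $\ell(T[\rho,v])$. The *radius* $r(T)$ is the largest depth, that is, the value of Mrp. The *diameter* is the value of Mp. A pair $(c(T),r(T))$ is *efficient* if no spanning tree is at least as good in both entries and better in one. An edge is called *negative* or *positive* according to its length.

Table 2 lists our results. A "∗" marks a problem shown to be polynomial in [3]. The entries $n^{\Theta(n)}$ assume ETH for the lower bound. All other entries are unconditional $O^*$ upper bounds.

**Table 2: Running times for the combined objectives**

| $z$ | $\le,\mathbb N$ | $\ge,\mathbb N$ | $\le,\mathbb Z$ | $\ge,\mathbb Z$ |
|---|---|---|---|---|
| ml | ∗ | $3^n$ | ∗ | $3^n$ |
| Ml | $3^n$ | ∗ | $3^n$ | ∗ |
| mf, mrf, Σrf | $3^n$ | $3^n$ | $3^n$ | $3^n$ |
| mp, mrp | ∗ | ∗ | $2^n$ | $n^{\Theta(n)}$ |
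| Mp, Mrp | $(\log n)^{O(n)}$ | $2^n$ | $n^{\Theta(n)}$ | $2^n$ |
| mv | ∗ | $8^n$ | ∗ | $8^n$ |
| Mv | $8^n$ | ∗ | $8^n$ | ∗ |

We do not know whether $(\log n)^{O(n)}$ can be lowered to $2^{O(n)}$.

The lower bounds start from the following problem.

SUBSET SUM

*Input:* $m$ positive integers and a positive integer $D$.

*Output:* YES if some of the $m$ integers add up to $D$; NO otherwise.

ETH states that, for some $\varepsilon_0>0$, 3-SAT on $p$ variables has no $O^*(2^{\varepsilon_0p})$ algorithm. By the sparsification lemma [9] and the textbook reduction [1], it implies:

> (E) For some $\varepsilon>0$, SUBSET SUM has no $O^*(2^{\varepsilon m})$ algorithm.

## 3 Leaves, flows and valence

**Theorem 3.1** *All problems with objective* ml, Ml, mf, mrf *or* Σrf *are solvable in time $O^*(3^n)$.*

*Proof.* Root the tree at $\rho$, and let $s_e$ be the number of vertices below edge $e$. The rooted flow of $e$ is $s_e$, its flow is $s_e(n-s_e)$, and it meets a leaf exactly when $s_e\in\{1,n-1\}$. So the term that $e$ contributes to $z$ depends only on $(e,s_e)$.

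Given any table $\gamma(e,s)$, we can minimize $\sum_{e\in T}\gamma(e,s_e)$ in time $O^*(3^n)$. Let $A(S,v)$ be the optimum for a tree on $S$ rooted at $v$. Then $A(\{v\},v)=0$ and
$$A(S,v)=\min\{A(S\setminus S',v)+A(S',y)+\gamma(vy,|S'|):\ y\in S'\subseteq S-v,\ vy\in E\}.$$

After a change of sign, every problem is a minimization, and Σrf has exactly this form. In the other cases the non-linear part is a maximum or a minimum of terms. For a maximum, try each of its polynomially many values and forbid the pairs $(e,s)$ with a larger term. For a minimum, try each pair $(e,s)$ that carries a term and force it to occur by a large bonus. □

**Theorem 3.2** *Problems $\langle\mathrm{Mv},\le,W\rangle$ and $\langle\mathrm{mv},\ge,W\rangle$ are solvable in time $O^*(8^n)$.*

*Proof.* By a change of sign it suffices to treat Mv. A valence has at most $n2^n$ possible values. For each such value $D$ we find a cheapest tree with all valences at most $D$.

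For $v\in S$ and $u\notin S$, let $A(S,v,u)$ be the least cost of a tree on $S$ together with the edge $uv$, such that all vertices of $S$ respect the bound. For $C\subseteq S$, let $B(S,C,u)$ be the least cost of partitioning $S$ into such trees, one for each $v\in C$. Then
$$A(S,v,u)=c(uv)+\min\Big\{B(S-v,C,v):\ \ell(uv)+\sum_{y\in C}\ell(vy)\le D\Big\}.$$
For any fixed $y\in C$,
$$B(S,C,u)=\min\{A(S',y,u)+B(S\setminus S',C-y,u):\ S'\subseteq S,\ S'\cap C=\{y\}\}.$$
Here $B(S,\emptyset,u)$ is $0$ if $S$ is empty and $+\infty$ otherwise. At the root the edge $uv$ is omitted. There are $O^*(4^n)$ triples $(S,C,S')$, which gives the bound. □

## 4 Cost and radius

**Theorem 4.1** *A simple rooted graph with $n$ vertices, integer costs and lengths, and at most $k$ negative edges has at most $(k+\log n)^{O(n)}$ efficient pairs.*

We associate a path with each efficient pair and show that the path has a short description.

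### 4.1 Critical paths

Add $2^{-i}$ to the cost of the $i$-th edge ($i=1,2,\dots$), and add $1/(2n)$ to every length. Different edge sets now have different costs. The negative edges are the same as before, and all others are positive.

Let $(c_0,r_0)$ be efficient for the original weights. With the new weights, let $T$ be the cheapest spanning tree of radius at most $r_0+\frac12$. By integrality its original cost is $c_0$, and hence its original radius is $r_0$.

From now on we use the new weights. By the choice of $T$,
$$\text{no spanning tree of radius at most }r(T)\text{ is cheaper than }T. \tag{1}$$
Let $P$ be a path of $T$ from $\rho$ to a deepest vertex. Since $r_0=\lfloor\ell(P)\rfloor$, the path $P$ determines the efficient pair. It therefore suffices to count these paths.

For $v\in P$, let $h(v)$ be $r(T)$ minus the depth of $v$. This is the length of the part of $P$ from $v$ to its end, and it is non-negative.

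A *branch* is a component of $T-V(P)$. If a branch is attached to $w\in P$, its *reach* is the largest value of $\ell(T[w,y])$ over its vertices $y$. The reach is at most $h(w)$. For a branch with at most $s$ vertices, it is a sum of at most $s$ edge lengths.

**Lemma 4.1** *Let $u$ be the predecessor of $v$ on $P$, and let $y$ be a neighbour of $v$ that comes before $u$ on $P$. If $\ell(yv)\le\ell(P[y,v])$, then $c(yv)>c(uv)$.*

*Proof.* Replacing $uv$ by $yv$ gives a spanning tree in which no depth is larger. Apply (1) and the distinctness of costs. □

**Lemma 4.2** *Let $x$ come before $u$ on $P$, and let $\Lambda\le h(x)$. Suppose that every branch attached to $P[x,u]-x$ has reach at most $h(x)-\Lambda$. Let $Q$ be a path of positive edges that starts at $x$ and has the same vertex set as $P[x,u]$. If $\ell(Q)\le\Lambda$ and $c(Q)<c(P[x,u])$, then $\ell(Q[x,u])>\ell(P[x,u])$.*

*Proof.* Suppose otherwise, and replace $P[x,u]$ by $Q$ in $T$. The result is a cheaper spanning tree. Every vertex of $Q$ is within distance $\Lambda$ of $x$. By hypothesis, these vertices and their branches have depth at most $r(T)$. The part of $P$ after $u$, with its branches, becomes no deeper, and all other depths are unchanged. This contradicts (1). □

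Deleting its negative edges splits $P$ into at most $k+1$ *segments*. For a segment $R$, let $n_R$ be the number of vertices in $R$ and in the branches attached to it. Thus $\sum_R n_R=n$.

In the next lemma, a decoder with unlimited computing time knows the weighted graph, but not $T$. It reads a string of bits, the *code*, and knows at each step how many bits to read.

**Lemma 4.3** *Given the vertex set of a segment $R$, its first and last vertices, and the value of $h$ at its last vertex, the decoder can recover $R$ from a code of $O(n_R\log\log n)$ bits.*

The decoder will walk backwards along $R$. By Lemma 4.1, the predecessor of a vertex is one of its few cheapest neighbours, provided we know a threshold that excludes the edges which are too long. When the lengths grow rapidly along $R$, such thresholds need too many digits to be written down separately. We show that in this situation either one short sum of edge lengths provides a reference for many thresholds, or Lemma 4.2 applies and thresholds of low precision suffice.

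### 4.2 Blocks and groups

Put $L=\lceil\log n\rceil$. If $R$ has at most $L+1$ vertices, the code simply gives their order. Assume it has more.

Divide the vertices of $R$ after the first into consecutive *blocks* $B_1,\dots,B_b$ of $L$ vertices each, the last possibly shorter. Then $b\le2n_R/L$. Consequently **$O(\log n)$ bits per block amount to only $O(n_R)$ bits.**

Let $x_1$ be the first vertex of $R$, and let $x_{j+1}$ be the last vertex of $B_j$. Let $\tau_j>0$ be the largest edge length on $P[x_j,x_{j+1}]$. The code begins by naming each $x_j$ and an edge of each length $\tau_j$.

Let $I_j$ be the longest interval of indices ending at $j$ in which every index $i$ has $\tau_i\le\tau_j$. Clearly
$$i\in I_j\ \Longrightarrow\ I_i\subseteq I_j. \tag{2}$$
Let $a(j)$ be the unique element of $I_j$ divisible by the highest power of 2.

A *group* is a non-empty set $\Gamma_a=\{j:a(j)=a\}$. Its *level* is the exponent of 2 in $a$, and its *span* is $\{a,\dots,\max\Gamma_a\}$. There are at most $L+1$ levels. The decoder can compute the groups, but does not yet know their vertex sets $V(\Gamma)=\bigcup_{j\in\Gamma}B_j$.

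**Lemma 4.4**

(a) *If $j\in\Gamma_a$, then $\tau_i\le\tau_j$ for $a\le i\le j$.*

(b) *If $i<j$ belong to $\Gamma_a$, the indices between them that are not in $\Gamma_a$ form a union of groups.*

(c) *If $\Gamma_{a'}$ and $\Gamma_a$ have the same level and $a'<a$, there is an index $p$ with $\max\Gamma_{a'}<p<a$ and $\tau_p>\tau_j$ for all $j\in\Gamma_a$. In particular, the spans at one level are disjoint.*

*Proof.* Part (a) holds because $a\in I_j$.

For (b), let $i<p<j$ with $a'=a(p)\ne a$. By (2), $I_p\subseteq I_j$. If $a'\le i$, then $a\in I_i\subseteq I_p\subseteq I_j$, which forces $a(p)=a$. Hence $a'>i$. If $\Gamma_{a'}$ had a member $j'>j$, then $a'\in I_j\subseteq I_{j'}$, which forces $a(j)=a'$. So all of $\Gamma_{a'}$ lies between $i$ and $j$.

For (c), let $\nu$ be the common level. The integer $a-2^\nu$ lies strictly between $a'$ and $a$ and is divisible by $2^{\nu+1}$. It therefore belongs to no interval $I_j$ of either group. For $j=\max\Gamma_a$, put $p=\min I_j-1$. Then $\max\Gamma_{a'}<a-2^\nu\le p<a$ and $\tau_p>\tau_j$. Now apply (a). □

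### 4.3 Proof of Lemma 4.3

**Step 1: the vertex sets of the groups.** The code gives, for each vertex of $R-x_1$, the level of its group. This takes $O(n_R\log L)$ bits. At each level the decoder treats the groups from last to first.

Let $\Gamma$ be the current group and let $\tau=\max_{j\in\Gamma}\tau_j$. Let $X$ be the set of vertices of this level that have not been assigned to a later group. The *list* of $v\in V(\Gamma)$ consists of the neighbours $y\in X$ of $v$ with $\ell(yv)\le\tau$, in increasing order of $c(yv)$.

Suppose that $v$ is not first in its block, and let $u$ be its predecessor. Then $u$ is in the list. If an entry $y$ belongs to an earlier group, Lemma 4.4(c) gives $\ell(P[y,v])>\tau$, so $y$ follows $u$ in the list by Lemma 4.1. Hence all entries up to and including $u$ belong to $V(\Gamma)$.

The decoder marks the last vertex of every block of $\Gamma$. It then repeatedly scans the lowest-numbered marked vertex $v$ not yet scanned. The code gives, in unary, the number of unmarked entries in the list of $v$ up to and including its predecessor. It gives zero if $v$ is first in its block. The decoder marks that many unmarked entries, starting from the head of the list.

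Only vertices of $V(\Gamma)$ are marked. All of them are eventually marked, since the marks spread backwards through each block. Each vertex is marked once and scanned once, so at most $2|V(\Gamma)|$ bits are used.

**Step 2: cutting the groups into pieces.** Fix a group $\Gamma=\Gamma_a$, and put $s=|\Gamma|$ and $H=h(x_a)$. Call $j\in\Gamma$ *free* if the interval
$$(H-2n\tau_j,\ H]$$
contains no sum of the lengths of at most $s$ edges of $G$. The empty sum is included.

By Lemma 4.4(a), the free indices precede the others. If some index is not free, let $j^*$ be the first one, and let $\theta$ be such a sum in its interval. The code names the edges that make up $\theta$. This takes $O(s\log n)$ bits, which is $O(\log n)$ per block.

Call a branch *large* for $\Gamma$ if it has more than $s$ vertices and is attached to a block in the span of $\Gamma$. Let $q_\Gamma$ be the number of large branches. Cut $\Gamma$ between consecutive members $i<j$ whenever

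- $j^*\in\{i,j\}$, or
- a large branch is attached to $B_i\cup\dots\cup B_j$.

This divides $\Gamma$ into at most $2q_\Gamma+3$ *pieces*. A piece with more than one member either consists of free indices or lies entirely after $j^*$. The code gives the cuts, the free indices, and the piece of each vertex.

To bound the cost of the last item, let $S_\Gamma$ be the total number of vertices in the large branches. Since $|V(\Gamma)|\le sL$ and $q_\Gamma\le S_\Gamma/s$, Lemma 4.4(c) yields
$$\sum_\Gamma|V(\Gamma)|\,q_\Gamma\le L\sum_\Gamma S_\Gamma\le L(L+1)n_R.$$
Moreover $2q+3\le3L^2(1+q/L^2)$, so $\lceil\log(2q+3)\rceil=O(\log L+q/L^2)$. Therefore
$$\sum_\Gamma|V(\Gamma)|\,\lceil\log(2q_\Gamma+3)\rceil=O(n_R\log L).$$

**Step 3: walking backwards.** Suppose the decoder has recovered $R$ from a vertex $v$ to its end. It then knows $h(v)$ and the position of the predecessor $u$ of $v$. If $u=x_1$ it has finished. Otherwise it knows the index $j$ with $u\in B_j$.

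Let $\Pi\subseteq\Gamma_a$ be the piece containing $j$. Let $A$ be the set of vertices in the blocks of $\Pi$ that have not yet been recovered. Thus $u$ is the last vertex of $A$ along $R$. We show that the decoder can compute at most $2L$ candidates for $u$. The code then selects $u$ with $O(\log L)$ bits.

If $j$ is the first member of $\Pi$, then $|A|\le L$ and $A$ is the candidate set. Otherwise let $i$ be the member of $\Pi$ preceding $j$. We shall use the following facts:
$$u\text{ comes after }x_{i+1},\text{ and at most }2L\text{ vertices of }A\text{ come after }x_i; \tag{3}$$
$$\ell(P[x_i,x_{i+1}])\ge\tau_i,\qquad \ell(P[x_a,x_{i+1}])\le n\tau_i. \tag{4}$$

*Case 1: $\Pi$ lies after $j^*$.* Then $\theta\in(H-2n\tau_i,H]$. By (4), there is an integer $\mu$ with $|\mu|\le2n$ such that $\eta=\theta+\mu\tau_i$ satisfies
$$h(x_{i+1})\le\eta\le h(x_i).$$
The code gives $\mu$, once for the whole block $B_j$.

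The decoder lists the neighbours $y\in A$ of $v$ with $\ell(yv)\le\eta-h(v)$, in increasing order of $c(yv)$. The vertex $u$ is listed, because $\ell(uv)=h(u)-h(v)$ and $h(u)\le\eta$. If a listed vertex $y$ does not come after $x_i$, then
$$\ell(yv)\le\eta-h(v)\le h(y)-h(v)=\ell(P[y,v]).$$
Such a vertex follows $u$ in the list, by Lemma 4.1. By (3), $u$ is among the first $2L$ entries.

*Case 2: $\Pi$ consists of free indices.* Put $p=\min\Pi$, $x=x_p$ and $\Lambda=n\tau_j$. The vertex set $U$ of $P[x,u]$ consists of $x$, the set $A$, and the blocks between $p$ and $j$ whose indices are not in $\Gamma_a$. By Lemma 4.4(b) and Step 1, the decoder knows $U$.

By (4), there is an integer $0\le\mu\le n$ such that $\beta=\mu\tau_i$ satisfies
$$\ell(P[x,x_i])\le\beta<\ell(P[x,x_{i+1}]).$$
Again the code gives $\mu$ once for $B_j$. The decoder considers all paths of positive edges that

- start at $x$ and have vertex set $U$,
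- have length at most $\Lambda$, and
- put at most $2L$ vertices of $A$ at distance greater than $\beta$ from $x$.

By (3) and Lemma 4.4(a), $P[x,u]$ is one of them. Let $Q$ be the cheapest. The candidates are the vertices $y\in A$ with $\ell(Q[x,y])>\beta$. There are at most $2L$ of them, and we must show that $u$ is one.

By (3), $\ell(P[x,u])>\beta$. This settles the case $Q=P[x,u]$. Otherwise $Q$ is strictly cheaper than $P[x,u]$, and it suffices to check the hypotheses of Lemma 4.2.

Since $j$ is free, every sum of at most $s$ edge lengths that does not exceed $H$ is at most
$$H-2n\tau_j\le h(x)-\Lambda,$$
where we used $h(x)\ge H-n\tau_j$. Applied to the empty sum, this gives $\Lambda\le h(x)$. It also applies to the reach of each branch attached to $P[x,u]-x$. Indeed, that reach is at most $H$, and the branch has at most $s$ vertices because $\Pi$ contains no cut. Lemma 4.2 now gives $\ell(Q[x,u])>\ell(P[x,u])>\beta$.

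Altogether the code has $O(n_R\log L)$ bits, which proves Lemma 4.3. □

*Proof of Theorem 4.1.* Record, for each vertex of $G$, the segment containing it, if any, and whether it is first or last in that segment. This takes $O(n\log(k+2))$ bits. Then recover the segments from last to first by Lemma 4.3. When a segment is reached, the rest of $P$ is known, and so is the value of $h$ at the segment's last vertex. Hence $P$ is determined by $O(n\log(k+2)+n\log\log n)$ bits. □

The restriction to simple graphs is necessary. Replace each edge of a path starting at $\rho$ by $n$ parallel edges, use distinct powers of 2 as lengths, and set $c=-\ell$. Then all $n^{n-1}$ spanning trees give different efficient pairs.

For $k=0$ the number of efficient pairs can still be exponential, by an example in the style of Hansen [7]. Take a chain of triangles $u_{i-1}y_iu_i$, for $i=1,\dots,m$, rooted at $u_0$. Give the edges $u_{i-1}u_i$, $u_{i-1}y_i$ and $y_iu_i$ the (cost, length) values $(2^i,0)$, $(0,0)$ and $(0,2^i)$. The cost plus the depth of $u_m$ is the same in all spanning trees. In the $2^m$ trees that contain every edge $u_{i-1}y_i$, the vertex $u_m$ is deepest, so these trees give distinct efficient pairs.

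## 5 Paths

**Theorem 5.1** *If at most $k$ edges are negative, all efficient pairs can be listed, and $\langle\mathrm{Mrp},\le,\mathbb Z\rangle$ can be solved, in time $O^*((k+\log n)^{O(n)})$.*

*Proof.* Let $F(S,v)$ be the set of efficient pairs of the induced graph $G[S]$ rooted at $v$. It is empty if $G[S]$ is disconnected, and $F(\{v\},v)=\{(0,0)\}$. For larger $S$, it consists of the non-dominated pairs among
$$\big(c_1+c_2+c(vy),\ \max\{r_1,\ \ell(vy)+r_2\}\big),$$
where $y\in S'\subseteq S-v$, $vy\in E$, $(c_1,r_1)\in F(S\setminus S',v)$ and $(c_2,r_2)\in F(S',y)$.

The recursion is correct because every tree splits in this way at an edge incident to $v$, and the displayed pair is monotone in $c_1,c_2,r_1,r_2$. There are $O^*(3^n)$ choices of $(S,S',v,y)$, and Theorem 4.1 bounds every set $F(S,v)$. Finally, the combined objective attains its minimum on $F(V,\rho)$. □

**Theorem 5.2** *For non-negative lengths there are at most $2^{O(n\log\log n)}$ non-dominated pairs of cost and diameter, and they can be listed in time $O^*(2^{O(n\log\log n)})$.*

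*Proof.* Delete an edge $uv$ from a spanning tree. Let $r_u$ and $r_v$ be the radii of the two components, rooted at $u$ and $v$. The diameter of the tree is at most
$$\max\{r_u+\ell(uv)+r_v,\ 2r_u,\ 2r_v\}. \tag{5}$$
Equality holds for some edge. To see this, take a longest path and an edge $uv$ on it such that each of the two remaining parts has at most half its length. By maximality, these parts have lengths $r_u$ and $r_v$.

Now enumerate all sets $S$, all edges $uv$ with $u\in S$ and $v\notin S$, and all members of $F(S,u)\times F(V\setminus S,v)$. Record the total cost and the value (5). Every recorded pair is matched or improved by some tree. Since (5) is monotone and is exact for some edge, every tree is matched or improved by some recorded pair. The non-dominated recorded pairs are therefore the required ones. □

**Corollary 5.1** *Problems $\langle\mathrm{Mrp},\le,\mathbb N\rangle$ and $\langle\mathrm{Mp},\le,\mathbb N\rangle$ are solvable in time $O^*(2^{O(n\log\log n)})$. For non-negative lengths, the same time suffices to find a cheapest spanning tree whose radius, or diameter, respects a given bound.*

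In six other path problems, the extremal path is optimized in the same direction as the tree. This makes them easier.

**Theorem 5.3** *Problems $\langle\mathrm{mp},\le,\mathbb Z\rangle$, $\langle\mathrm{mrp},\le,\mathbb Z\rangle$, $\langle\mathrm{Mp},\ge,W\rangle$ and $\langle\mathrm{Mrp},\ge,W\rangle$ are solvable in time $O^*(2^n)$.*

*Proof.* We may optimize jointly over a path and a spanning tree containing it. For every vertex set $S$, find a best Hamiltonian path of $G[S]$ for the weights $\lambda c+(1-\lambda)\ell$, starting at $\rho$ in the rooted cases. The method of Held and Karp [8] does this for all $S$ in time $O^*(2^n)$. Complete each admissible path by a best spanning tree, for the weights $\lambda c$, of the graph with $S$ contracted. □

## 6 Negative lengths

We now use $K-1$ negative edges to force the critical path to cross a layered graph $K$ times.

Let $K\ge2$ and $d\ge1$. Take layers $V_0,\dots,V_{2d+1}$ of $K$ vertices each, and join consecutive layers completely. Write $V_0=\{y_0,\dots,y_{K-1}\}$ and $V_{2d+1}=\{z_0,\dots,z_{K-1}\}$, and let $\rho=y_0$.

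The edges between $V_{2g-1}$ and $V_{2g}$, for $g=1,\dots,d$, are *data edges*. Each has a given integer weight $\omega(e)\ge0$, and receives length $\omega(e)$ and cost $-\omega(e)$. The other edges between layers have length and cost zero.

Fix an integer $M>\sum_e\omega(e)$. For $i=1,\dots,K-1$, add the following edges, all of cost zero:

- a *return edge* $z_{i-1}y_i$ of length $-M$;
- a pendant edge of length $iM$ at each of $y_i$ and $z_i$.

The graph is simple and has $(2d+4)K-2$ vertices. A *selection* consists of one perfect matching between $V_{2g-1}$ and $V_{2g}$ for each $g$. Its *value* is its total weight under $\omega$.

**Lemma 6.1** *The pairs $(c(T),r(T))$ with $r(T)<M$ are exactly the pairs $(-\xi,\xi)$, where $\xi$ is the value of a selection.*

*Proof.* Let $r(T)<M$, and let $\varphi(v)$ be the number of return edges on $T[\rho,v]$. The depth of $v$ is at least $-\varphi(v)M$. The pendant edges therefore force
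$$\varphi(y_i)\ge i,\qquad\varphi(z_i)\ge i. \tag{6}$$
In particular, $T[\rho,z_{K-1}]$ contains every return edge. Deleting them leaves disjoint paths $P_0,\dots,P_{K-1}$, with $\varphi=i$ on $P_i$.

The return edges are disjoint and avoid $y_0$ and $z_{K-1}$. So the ends of these paths are precisely the $2K$ vertices $y_i$ and $z_i$. The sum of $\varphi$ over the ends is $2(0+\dots+(K-1))$, and equality must hold throughout (6). Hence $P_i$ joins $y_i$ to $z_i$.

Each $P_i$ meets every layer. There are $K$ disjoint paths and $K$ vertices per layer, so each path meets each layer exactly once. Thus $T$ consists of these paths, the return edges and the pendant edges. Its data edges form a selection, of value $\xi$ say. The cost of $T$ is $-\xi$. The pendant vertex at $z_{K-1}$ has depth $\xi$, and no vertex is deeper.

Conversely, every selection extends to such a system of paths. The last pair of layers allows each $P_i$ to be directed to $z_i$. □

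**Theorem 6.1** *For $n\ge16$ and $1\le k\le n$, some simple $n$-vertex graph with at most $k$ negative edges has $(k+1)^{\Omega(n)}$ efficient pairs. Hence, for $\log n\le k\le n$, the maximum number of efficient pairs is $k^{\Theta(n)}$.*

*Proof.* Take $K=\min\{k+1,\lfloor n/8\rfloor\}$ and $d=\lfloor n/(2K)\rfloor-2$, so that $d\ge n/(8K)$. Use distinct powers of 2 as the weights $\omega$. Pad the graph to $n$ vertices with pendant edges at $\rho$ of zero cost and length.

All selections have different values, so Lemma 6.1 gives $(K!)^d\ge K^{n/16}$ efficient pairs. The upper bound is Theorem 4.1. □

The same graph gives a matching bound on the running time.

**Theorem 6.2** *Assume ETH. There are constants $\delta>0$ and $k_0$ with the following property. Let $k(n)$ be a polynomial-time computable integer function such that, for all large $n$,*
$$k_0\le k(n)\le n\quad\text{and}\quad k(n)\le k(n+1)\le k(n)+1.$$
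*Then neither $\langle\mathrm{Mrp},\le,\mathbb Z\rangle$ nor $\langle\mathrm{Mp},\le,\mathbb Z\rangle$, restricted to graphs with at most $k(n)$ negative edges, is solvable in time $O^*(k(n)^{\delta n})$.*

*Proof.* Let $k_0\ge2^7$ and put $\kappa(n)=\lfloor\log k(n)\rfloor-3$. Consider a SUBSET SUM instance with $m$ items, $m$ large, and target $D$. Let $n$ be the least integer, in the range where the hypotheses hold, with $n\kappa(n)\ge8m$. Write $\kappa=\kappa(n)$. The growth condition gives
$$n\kappa\le4(n-1)\kappa(n-1)<32m.$$
Put $K=2^\kappa\le k(n)/8$ and $d=\lfloor n/(2K)\rfloor-2\ge n/(8K)$. Then $dK\kappa\ge m$.

After padding with zeros, divide the items into $dK$ ordered bundles of $\kappa$ items. Assign one bundle to each vertex of $V_1,V_3,\dots,V_{2d-1}$.

A *labelling* assigns a subset of $\{1,\dots,\kappa\}$ to each vertex of $V_2,V_4,\dots,V_{2d}$. Up to permutations within layers, the number of labellings is
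$$\binom{2K-1}{K}^d\le4^{Kd}\le2^n.$$
For a given labelling, let $\omega(e)$ be the sum of the items of the bundle at one end of $e$ that are picked by the label at its other end. The value of every selection is a subset sum. Conversely, every subset sum is the value of a selection for some labelling.

For each labelling, build the graph above with $M>D$ as well. Attach to $\rho$ a pendant edge of length $D$ and cost zero. Pad to $n$ vertices as before; at least one padding edge is added. Set
$$\lambda=\frac1{M+1},\qquad t=\frac{MD-D}{M+1}.$$
The instance asks whether some tree satisfies
$$c(T)+M\,r(T)\le MD-D.$$
Every tree has $r(T)\ge D$ and $c(T)>-M$. The inequality therefore holds exactly when $r(T)=D$ and $c(T)\le-D$. By Lemma 6.1, such a tree exists exactly when some selection has value $D$.

For Mp, give one padding edge a length $Z$ greater than the sum of the absolute values of all other lengths. The diameter is then $Z$ plus the radius of the rest of the tree. It suffices to increase $t$ by $(1-\lambda)Z$.

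We have reduced SUBSET SUM to at most $2^n$ instances with $n$ vertices and $K-1\le k(n)$ negative edges. Since $\log k(n)<\kappa+4\le2\kappa$, the assumed algorithm would solve it in time
$$O^*\big(2^nk(n)^{\delta n}\big)\le O^*\big(2^{(32/\kappa+64\delta)m}\big).$$
Take $\delta=\varepsilon/128$, and take $k_0$ so large that $\kappa\ge64/\varepsilon$. This contradicts (E). □

**Corollary 6.1** *Assume ETH. On simple graphs, exactly four of the 32 NP-complete combined problems of* [3] *have no $O^*(n^{o(n)})$ algorithm:*
$$\langle\mathrm{Mrp},\le,\mathbb Z\rangle,\quad\langle\mathrm{Mp},\le,\mathbb Z\rangle,\quad\langle\mathrm{mrp},\ge,\mathbb Z\rangle,\quad\langle\mathrm{mp},\ge,\mathbb Z\rangle.$$

*Proof.* For the first two problems, apply Theorem 6.2 with $k(n)=n$. For the other two, negate the costs, the lengths and the target in the same instances. The trivial path at $\rho$ plays no role, since their radius is positive. The remaining 28 problems are covered by Theorems 3.1, 3.2 and 5.3 and Corollary 5.1. □

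The linear term is essential to this lower bound. With zero costs, each set $F(S,v)$ has at most one element, so the radius alone can be minimized in time $O^*(3^n)$ for lengths of any sign.
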